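\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
  \newtheorem{teo}{Theorem}
  \newtheorem{lem}{Lemma}
  \newtheorem{prop}{Proposition}
  \newtheorem*{conj}{Conjecture}
\theoremstyle{remark}
  \newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\MM}{\mathbf M}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sd}{\,\triangle\,}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Discarding Principal Components of a Convex Concept:\\ Low-Influence Directions Are Irrelevant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex concept in Gaussian space can be learned by running Principal Components Analysis on its positive examples and discarding the directions whose variance is still close to one. We study how much accuracy this step can lose. De, Nadimpalli and Servedio conjectured that, for a symmetric convex set, discarding a direction of convex influence $\varepsilon$ costs an amount that tends to zero with $\varepsilon$ uniformly in the dimension. We prove the conjecture and determine the worst-case cost, which is of order $\varepsilon^{1/3}$. The bound holds without symmetry and for any number of discarded directions. The proof peels the faces of a polyhedron at speeds calibrated to their Gaussian measure, and it yields a dimension-free stability estimate for the Ehrhard inequality between convex sets of equal measure. Explicit examples show that the exponents are optimal.\\
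\textbf{Key words:} Convex concepts, Convex influences, Dimension reduction, Gaussian measure, Principal components.
\end{abstract}

\section{Introduction}\label{Intro}

The use of principal components to learn convex concepts goes back to \citet{Vempala2010}. Suppose that a standard normal vector is labeled positive when it falls in an unknown convex set $K\subset\R^p$. The positive examples then have variance at most one in every direction, with equality exactly in the directions on which $K$ does not depend. A learner can therefore keep the components of small variance and ignore the rest (see Algorithm \ref{AlgoPCA}). With data, however, we only get to know that a variance is \emph{close} to one. To justify the reduction we need to know that such a direction is close to irrelevant.

This question was isolated by \citet{DNS}. Writing $\gamma$ for the law of $X\sim N(\mathbf 0,\mathbf I)$, they define the \emph{convex influence} of a unit vector $v$ on a symmetric convex set $K$ as
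\begin{equation}\label{Influence}
	\Inf_v[K]:=\frac1{\sqrt2}\,\E\left[\mathbf 1_K(X)\left(1-(v\cdot X)^2\right)\right].
\end{equation}
This is the variance lost by the positive examples along $v$, multiplied by $\gamma(K)/\sqrt2$. Their Conjecture 2, which is still listed as open in the version published in December 2026, reads as follows.

\begin{conj}
There is a function $\tau$, independent of the dimension and with $\tau(\varepsilon)\to0$ as $\varepsilon\to0$, with the following property. If $K$ is symmetric and convex and $\Inf_v[K]\le\varepsilon$, then $\gamma(K\sd L)\le\tau(\varepsilon)$ for some symmetric convex set $L$ that depends only on the projection orthogonal to $v$.
\end{conj}

They observe that the natural approaches run into open questions on dimension-free stability of the inequality of \citet{Ehrhard1983}. The closest result we know is a version in the $2$-Wasserstein distance, due to Eldan and Mikulincer and reported in Appendix B of \citet{DNS}. Approximate splitting theorems in Wasserstein distance for strongly log-concave laws were proved by \citet{DePhilippisFigalli2017} and \citet{CourtadeFathi2020}. There are also $L^1$ stability theorems for the Pr\'ekopa--Leindler inequality \citep{BoroczkyDe2021,FHT2025}, with constants that depend on the dimension. Finally, the sparsification theorems of \citet{DNOS} and \citet{Nadimpalli2026} give low-dimensional approximations of convex sets whose faces lie at a bounded distance from the origin.

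To see the difficulty, take two centered cubes in $\R^p$ of Gaussian measures $1/2$ and $1/4$. The two conditional laws are at Wasserstein distance of order $1/\sqrt{\log p}$, yet the two concepts disagree on a quarter of the inputs. A small displacement can thus change many labels. The usual way to control this effect is through the Gaussian surface area, which for convex sets can be as large as order $p^{1/4}$ \citep{Nazarov2003}. Moreover, different faces of one set can be sensitive to displacements of very different sizes, as in the product of such a cube with an interval.

Our purpose here is to prove the conjecture with $\tau(\varepsilon)=C\varepsilon^{1/3}$ and to show that this order is optimal. We do so for all convex sets, symmetric or not, and for a whole subspace of discarded directions.

Section \ref{Notation} fixes the notation and states the classical results that we use. Section \ref{Peeling} assigns a speed to each face of a polyhedron, and uses these speeds to show that a Brownian motion conditioned to end in a convex set is hard to steer out of it. The outcome is Proposition \ref{TwoSets}, a dimension-free stability estimate for two convex sets. In Section \ref{Comparison} we apply it to the sections of $K$. Theorem \ref{Main} is the general bound, Theorem \ref{ConjTheorem} settles the conjecture, and Theorem \ref{Data} is the finite-sample guarantee for PCA. Section \ref{Examples} gives the matching examples.

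\section{Notation and basic concepts}\label{Notation}

We write $\gamma$ for the standard Gaussian measure and $\phi$ for its density on whichever Euclidean space is at hand, and $\Phi$ for the univariate distribution function. Relative entropy is denoted by $\KL$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. The boundary of a convex set is null, so we take the concept $K\subset\R^p$ to be closed, and we assume that
\[
	\beta:=\gamma(K)>0.
\]
A \emph{cylinder along} a subspace $W$ is a set of the form $L_0+W$ with $L_0\subset W^\perp$.

Four standard facts will be used.

\begin{enumerate}
	\item Marginals of log-concave functions are log-concave \citep{Prekopa1973}.
	\item The law $N(x,\sigma^2\mathbf I)$ conditioned on a convex set has covariance at most $\sigma^2\mathbf I$ \citep{BrascampLieb1976}.
	\item If $\gamma(A)=a$ and $A^r$ is the $r$-neighborhood of $A$, the Gaussian isoperimetric inequality \citep{Borell1975} gives
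	\begin{equation}\label{Iso}
		\liminf_{r\downarrow0}\frac{\gamma(A^r)-\gamma(A)}{r}\ge\phi(\Phi^{-1}(a))\ge\frac{a(1-a)}2.
	\end{equation}
	\item There is an absolute constant $c_0\in(0,1/2]$, fixed from now on, such that every centered log-concave real random variable $U$ with variance at least $1/2$ satisfies
	\begin{equation}\label{Spread}
		\Pr[U>c_0]>c_0.
	\end{equation}
	Indeed, $\E U^4\le C(\E U^2)^2$ by the lemma of \citet{Borell1974}. H\"older's inequality then gives $\E U_+=\frac12\E|U|\ge c(\E U^2)^{1/2}$, and the Paley--Zygmund inequality applies to $U_+$.
\end{enumerate}

\subsection{Principal Components}\label{SecPC}

Let $\Sigma$ be the covariance matrix of $X$ given $X\in K$, with eigenvalues $\lambda_1\le\cdots\le\lambda_p\le1$. For a subspace $W$ with orthogonal projection $\Pi_W$, define the \emph{variance deficit}
\[
	D(W):=\tr\left(\Pi_W(\mathbf I-\Sigma)\right).
\]
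Among subspaces of codimension $k$, the deficit is smallest for the span of the $p-k$ components of largest variance, where it equals $D_k:=\sum_{j>k}(1-\lambda_j)$. Algorithm \ref{AlgoPCA} estimates this subspace.

\begin{algorithm}[!ht]
	\caption{Dimension Reduction from Positive Examples}
	\label{AlgoPCA}
	\begin{itemize}
		\item (Sampling) Draw $n$ independent points from the law of $X$ given $X\in K$.
		\item (PCA) Compute the eigenvectors of their sample covariance matrix $\hat\Sigma$.
		\item (Discarding) Keep the $k$ eigenvectors with the smallest eigenvalues, and call $\hat W$ the span of the others.
	\end{itemize}
\end{algorithm}

\begin{remark}\label{InfluenceRemark}
	If $K$ is symmetric, the positive examples are centered. Comparing with (\ref{Influence}) gives $\beta D(\R v)=\sqrt2\,\Inf_v[K]$.
\end{remark}

\subsection{Conditioned Brownian Motion}\label{SecBM}

Let $\PP$ be Wiener measure on continuous paths $\omega=(\omega_t)_{0\le t\le1}$ started at the origin, with the natural filtration. A \emph{drift} is a progressively measurable vector process $a$, and we write $\|a\|^2:=\int_0^1|a_t|^2dt$.

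Let $F$ be either the indicator of a closed convex set of positive measure, or $e^g$ with $g$ Lipschitz. Define
\[
	d\PP_F:=\frac{F(\omega_1)}{\int Fd\gamma}\,d\PP,\qquad
	F_t(x):=\E F\left(x+\sqrt{1-t}\,X\right),\qquad
	a_F(t,x):=\nabla\log F_t(x).
\]
On events determined by time $t<1$, the density of $\PP_F$ with respect to $\PP$ is $F_t(\omega_t)/F_0(0)$, which is positive. We need two results of \citet{Follmer1985}; see \citet{Lehec2013} for proofs and \citet{BoueDupuis1998} for the associated variational formula.

\begin{itemize}
	\item[(F1)] Under $\PP_F$, with $a_t=a_F(t,\omega_t)$, the process $\omega_t-\int_0^ta_s\,ds$ is a standard Brownian motion, and
	\[
		\tfrac12\E_{\PP_F}\|a\|^2=\E_{\PP_F}\log F(\omega_1)-\log\int Fd\gamma.
	\]
	\item[(F2)] If $\xi$ is a standard Brownian motion on a filtered probability space and $a$ is a drift with $\E\|a\|^2<\infty$, then the law of $Y=\xi_1+\int_0^1a_t\,dt$ has relative entropy at most $\frac12\E\|a\|^2$ with respect to $\gamma$. In particular,
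	\[
		\tfrac12\E\|a\|^2\ge\E\log F(Y)-\log\int Fd\gamma.
	\]
\end{itemize}

\begin{remark}\label{Pathwise}
	Let $F=\mathbf 1_A$ with $A$ convex. The Jacobian of $a_F(t,\cdot)$ at $x$ is $(1-t)^{-2}\Gamma-(1-t)^{-1}\mathbf I$, where $\Gamma$ is the covariance of $N(x,(1-t)\mathbf I)$ conditioned on $A$. By the second fact above, $a_F(t,\cdot)$ is $(1-t)^{-1}$-Lipschitz. Hence, for every continuous path $\xi$, the equation $Y_t=\xi_t+\int_0^ta_F(s,Y_s)\,ds$ has a unique solution on $[0,1)$, and the solution is adapted to $\xi$. If $\xi$ is a Brownian motion, uniqueness and (F1) show that $Y$ has law $\PP_F$. In particular, $Y$ extends continuously to $t=1$, and $Y_1$ has law $\gamma$ conditioned on $A$.
\end{remark}

\section{Calibrated Peeling: a Dimension-Free Approach to Convex Boundaries}\label{Peeling}

Euclidean distance treats all the faces of a set alike, which is the source of the difficulty described in Section \ref{Intro}. We replace it with a convex function $f$ whose sublevel sets are obtained by moving every face at its own speed. The speeds must meet two opposing requirements. Peeling inward for a short time should remove little mass, and moving outward for a moderate time should cover most of the space.

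\subsection{Calibrated Peeling for Polyhedra}

Both requirements hold if, after one unit of time, the Gaussian area of every face has been divided by the same factor. We find such speeds with a variational argument of the kind used for Minkowski problems; see \citet{HuangXiZhao2021} for the Gaussian one.

\begin{lem}\label{Speeds}
	Let $P\subsetneq\R^p$ be a polyhedron with nonempty interior. There is a convex Lipschitz function $f$ with $P=\{f\le0\}$ such that, for every $\eta\in(0,1]$,
	\begin{equation}\label{Calibration}
		\gamma(-\eta<f\le0)\le e^2\eta
		\qquad\text{and}\qquad
		\int e^{(f+\eta)_+/2}\,d\gamma\le3e.
	\end{equation}
\end{lem}

\begin{proof}
	Write $P=\{x:v_i\cdot x\le h_i,\ i=1,\ldots,N\}$ with distinct unit vectors $v_i$ and no redundant constraint. For $d\in\R^N$, let $P(d)$ be obtained by replacing each $h_i$ with $h_i+d_i$. Let $S_i(d)$ be the integral of $\phi$ over the face $P(d)\cap\{v_i\cdot x=h_i+d_i\}$, with respect to $(p-1)$-dimensional volume. Since no constraint is redundant, $S_i(0)>0$.

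	On the orthant $d\ge0$, the function $S_i$ is continuous by dominated convergence. Indeed, a constraint with $v_j\ne\pm v_i$ is tight only on a null subset of the $i$-th hyperplane, and a constraint with $v_j=-v_i$ is never tight on it. By Fubini's theorem, $\partial\gamma(P(d))/\partial d_i=S_i(d)$ on this orthant.

	The continuous function
	\[
		d\longmapsto\gamma(P(d))-e^{-1}\sum_id_iS_i(0),\qquad d\ge0,
	\]
	tends to $-\infty$ at infinity. Fix a maximizer $d$. Then $S_i(d)\le e^{-1}S_i(0)$ for every $i$, with equality if $d_i>0$. If we had $d_i=0$, the $i$-th face of $P(d)$ would contain that of $P$, giving $S_i(d)\ge S_i(0)$, a contradiction. Comparing also the values at $d$ and at $0$, we obtain
	\begin{equation}\label{Optimality}
		d_i>0,\qquad S_i(d)=e^{-1}S_i(0),\qquad\sum_id_iS_i(0)\le e.
	\end{equation}

	Define $f(x):=\max_i(v_i\cdot x-h_i)/d_i$, so that $\{f\le t\}=P(td)$. The maximizing index is almost everywhere unique. Splitting according to this index shows that $f(X)$ has density $\rho(t)=\sum_id_iS_i(td)$. Now
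	\[
		S_i(td)=\int_{v_i^\perp}\left(\mathbf 1_{P(td)}\,\phi\right)\big(y+(h_i+td_i)v_i\big)\,dy,
	\]
	and the integrand is jointly log-concave in $(y,t)$. So $t\mapsto S_i(td)$ is log-concave. By (\ref{Optimality}) it agrees with $S_i(0)e^{-t}$ at $t=0$ and $t=1$, and it therefore lies below this exponential outside $(0,1)$. Summing over $i$,
	\[
		\rho(t)\le e^{1-t}\qquad\text{for }t\le0\text{ and for }t\ge1.
	\]
	The first inequality in (\ref{Calibration}) follows. For the second, the set $\{f\le1\}$ contributes at most $e$, and its complement contributes at most $\int_1^\infty e^{(t+1)/2}e^{1-t}dt=2e$.
\end{proof}

\subsection{Calibrated Peeling and Adapted Perturbations}

Consider a Brownian path conditioned to end in a convex set, and perturb it by a drift of small energy. The next lemma says that the perturbed path is unlikely to end outside the set, whatever the dimension.

\begin{lem}\label{Escape}
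	Let $B\subset\R^p$ be closed and convex, with $b:=\gamma(B)>0$, and let $\QQ:=\PP_{\mathbf 1_B}$. For every drift $w$ on the path space with $\E_\QQ\|w\|^2<\infty$,
	\[
		\QQ\left[\omega_1+\int_0^1w_t\,dt\notin B\right]\le25\left(\frac{\E_\QQ\|w\|^2}{b^2}\right)^{1/3}.
	\]
\end{lem}

\begin{proof}
	Put $\kappa:=(\E_\QQ\|w\|^2/b^2)^{1/3}$ and $\eta:=b\kappa$. We may assume that $0<\kappa<1$ and $B\ne\R^p$. The set $B$ is a decreasing intersection of polyhedra $P\subsetneq\R^p$, so it suffices to bound by $25\kappa$ the probability of ending outside one such $P$. Take $f$ from Lemma \ref{Speeds} and set
	\[
		g:=\tfrac12(f+\eta)_+,\qquad\MM:=\PP_{e^g}.
	\]
	The function $g$ is convex, nonnegative and Lipschitz, and $\int e^gd\gamma\le3e$.

	We first transfer the energy bound from $\QQ$ to $\MM$. For $t<1$, let $\Lambda_t$ be the density of $\MM$ with respect to $\QQ$ on events determined by time $t$. It is a positive continuous $\QQ$-martingale on $[0,1)$ with $\Lambda_0=1$. Define
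	\[
		\tilde w_t:=w_t\,\mathbf 1\left\{\sup\nolimits_{s\le t}\Lambda_s<1/\kappa\right\},\qquad T:=\int_0^1\tilde w_t\,dt.
	\]
	By the maximal inequality, $\tilde w=w$ outside an event of $\QQ$-probability at most $\kappa$. Also,
	\begin{equation}\label{Transfer}
		\E_\MM\|\tilde w\|^2=\int_0^1\E_\QQ\left[\Lambda_t|\tilde w_t|^2\right]dt\le\frac{\E_\QQ\|w\|^2}{\kappa}=\eta^2.
	\end{equation}
	In particular, $T$ is well defined almost surely under both measures.

	Next we work under $\MM$. Put $a_t:=a_{e^g}(t,\omega_t)$, and let $\xi$ be the Brownian motion given by (F1). Applying (F2) to the drifts $a\pm\tilde w$, and then (F1),
	\[
		\E_\MM\left[g(\omega_1\pm T)-\tfrac12\|a\pm\tilde w\|^2\right]\le\log\int e^gd\gamma=\E_\MM\left[g(\omega_1)-\tfrac12\|a\|^2\right].
	\]
	When the two inequalities are added, the cross terms cancel. With (\ref{Transfer}) we get
	\begin{equation}\label{SecondDifference}
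		\E_\MM\left[g(\omega_1+T)+g(\omega_1-T)-2g(\omega_1)\right]\le\eta^2.
	\end{equation}
	The integrand is nonnegative because $g$ is convex. On the event
	\[
		\mathcal E:=\{\omega_1\in B,\ f(\omega_1)\le-\eta,\ f(\omega_1+T)>0\}
	\]
	we have $g(\omega_1)=0$, and the integrand is at least $\eta/2$. Hence $\MM[\mathcal E]\le2\eta$. On $\mathcal E$, the densities of $\MM$ and $\QQ$ with respect to $\PP$ are $1/\int e^gd\gamma$ and $1/b$. It follows that $\QQ[\mathcal E]\le6e\eta/b=6e\kappa$.

	Finally, $f(\omega_1)\le0$ holds $\QQ$-almost surely. So if $\omega_1+\int_0^1w_t\,dt\notin P$, then either $\tilde w\ne w$, or $-\eta<f(\omega_1)\le0$, or $\mathcal E$ occurs. By (\ref{Calibration}), the second event has $\QQ$-probability at most $e^2\eta/b=e^2\kappa$. The total is at most $(1+e^2+6e)\kappa<25\kappa$.
\end{proof}

\subsection{Calibrated Peeling and Pairs of Convex Sets}

For convex sets $A$ and $B$ of positive measure, define
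\[
	\delta(A,B):=\log\frac{\gamma\left(\frac12A+\frac12B\right)}{\sqrt{\gamma(A)\gamma(B)}}.
\]
The Pr\'ekopa--Leindler inequality says that $\delta(A,B)\ge0$. Its stochastic proof \citep{Borell2000,Lehec2013} drives two diffusions with the same noise, and the deficit then controls the difference between their drifts. \citet{EldanMikulincer2020} used an estimate of this kind for the stability of the Shannon--Stam inequality. Lemma \ref{Escape} allows us to pass from the drifts to the sets.

\begin{prop}\label{TwoSets}
	For closed convex sets $A,B\subset\R^p$ of positive measure,
	\[
		\frac{\gamma(A\setminus B)}{\gamma(A)}\le50\left(\frac{\delta(A,B)}{\gamma(B)^2}\right)^{1/3}.
	\]
\end{prop}

\begin{proof}
	For a path $\omega$ and $t<1$, put $a_t:=a_{\mathbf 1_B}(t,\omega_t)$ and $\xi_t:=\omega_t-\int_0^ta_s\,ds$. Let $Y$ solve the equation of Remark \ref{Pathwise} for the set $A$ and the path $\xi$, and put $a'_t:=a_{\mathbf 1_A}(t,Y_t)$. Then $w:=a'-a$ is a drift defined on the whole path space.

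	Under $\QQ=\PP_{\mathbf 1_B}$, the process $\xi$ is a Brownian motion. Thus $Y_1=\omega_1+\int_0^1w_t\,dt$ has law $\gamma$ conditioned on $A$, and (F1) gives
	\[
		\E_\QQ\|a\|^2=-2\log\gamma(B),\qquad\E_\QQ\|a'\|^2=-2\log\gamma(A).
	\]
	The drift $(a+a')/2$ steers $\xi$ to $(\omega_1+Y_1)/2\in\frac12A+\frac12B$. By (F2), applied to the indicator of the closure of this set, and by the parallelogram identity,
	\[
		-\log\gamma\left(\tfrac12A+\tfrac12B\right)\le\tfrac18\E_\QQ\|a+a'\|^2=\tfrac14\E_\QQ\|a\|^2+\tfrac14\E_\QQ\|a'\|^2-\tfrac18\E_\QQ\|w\|^2.
	\]
	That is, $\E_\QQ\|w\|^2\le8\delta(A,B)$. Since $\QQ[Y_1\notin B]=\gamma(A\setminus B)/\gamma(A)$, the result follows from Lemma \ref{Escape}.
\end{proof}

\begin{remark}\label{EhrhardRemark}
	When $\gamma(A)=\gamma(B)=a>0$, Ehrhard's inequality at the midpoint reads $\gamma(\frac12A+\frac12B)\ge a$. If the left side is at most $a+\varepsilon$, then $\delta(A,B)\le\varepsilon/a$. Proposition \ref{TwoSets} thus gives, in every dimension and for every $a$,
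	\begin{equation}\label{EhrhardStability}
		\gamma\left(\tfrac12A+\tfrac12B\right)\le a+\varepsilon\quad\Longrightarrow\quad\gamma(A\sd B)\le100\,\varepsilon^{1/3}.
	\end{equation}
\end{remark}

\section{Comparison of the Concept in the Input and Reduced Spaces}\label{Comparison}

Fix a subspace $W$ of dimension $q\ge1$, and abbreviate $D:=D(W)$. For $z\in W$, consider the section of $K$ and its measure,
\[
	K_z:=\{y\in W^\perp:y+z\in K\},\qquad u(z):=\gamma(K_z).
\]
Let $Z$ be the projection on $W$ of a positive example, and let $m:=\E Z$. The law of $Z$ is $d\nu=\beta^{-1}u\,d\gamma$, and $D=q-\tr\Cov(Z)$. Our approximation to $K$ is the cylinder over the section through the mean,
\[
	L:=K_m+W.
\]
It is convex, it is symmetric if $K$ is, and $\gamma(L)=u(m)$.

The function $h:=\log u$ is concave, and $m$ is an interior point of $\{u>0\}$ because $\nu$ has a density. Fix a supergradient $\theta$ of $h$ at $m$ and define
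\[
	\psi(z):=h(m)+\theta\cdot(z-m)-h(z)\in[0,\infty].
\]
This function is convex and vanishes at $m$. Note also that $\Cov(Z)\preceq\mathbf I$, so $Z$ has variance at least $1-D$ in every direction. Hence (\ref{Spread}) applies to every one-dimensional projection of $Z-m$ when $D\le1/2$.

The next lemma converts the variance deficit into information on the sections. Its second part adapts the combination of dilation, in-radius and isoperimetry that \citet{DNS} use to bound the total convex influence from below.

\begin{lem}\label{Sections}
	The following hold.
	\begin{enumerate}
		\item[(a)] $u(m)\ge\beta$ and $\E\psi(Z)\le D$.
		\item[(b)] If $D\le c_0/10$, then $\log(u(m)/\beta)\le|\theta|^2+20D/c_0$.
	\end{enumerate}
\end{lem}

\begin{proof}
	(a) By Jensen's inequality, $0\ge h(m)\ge\E h(Z)=\log\beta+\KL(\nu\|\gamma)\ge\log\beta$. For $t\in(0,1)$, write $z_t:=(1-t)z+tm$. A change of variables and the bound $u(z_t)\ge u(z)^{1-t}u(m)^t$ give
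	\[
		\beta=(1-t)^q\int u(z_t)\phi(z_t)\,dz\ge(1-t)^q\beta\,\E\exp\left\{t\big(h(m)-h(Z)\big)+\frac{|Z|^2-|Z_t|^2}2\right\}.
	\]
	Here $\E[h(m)-h(Z)]=\E\psi(Z)$ and $\E|Z|^2-\E|Z_t|^2=(2t-t^2)\tr\Cov(Z)$. By Jensen's inequality again,
	\[
		0\ge q\log(1-t)+t\,\E\psi(Z)+\left(t-t^2/2\right)\tr\Cov(Z).
	\]
	Dividing by $t$ and letting $t\downarrow0$ proves (a).

	(b) Let $\gamma_\theta$ be the law $N(\theta,\mathbf I)$ on $W$, and put $\zeta:=\int e^{-\psi}d\gamma_\theta\le1$. Completing the square shows that
	\begin{equation}\label{Tilt}
		d\nu=\zeta^{-1}e^{-\psi}d\gamma_\theta,\qquad\beta=u(m)\,e^{|\theta|^2/2-\theta\cdot m}\,\zeta.
	\end{equation}
	We first show that $\zeta$ is close to one. For $s\in(0,1)$, the set $A_s:=\{e^{-\psi}>s\}$ is convex and contains $m$. It therefore grows when dilated about $m$, and
	\[
		J(s):=\frac{d}{dt}\Big|_{t=0}\gamma_\theta\big(m+(1+t)(A_s-m)\big)=\int_{A_s}\big(q-(z-\theta)\cdot(z-m)\big)\,d\gamma_\theta\ge0.
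	\]
	By Fubini's theorem and (\ref{Tilt}),
	\[
		\int_0^1J(s)\,ds=\zeta D,\qquad\int_0^1\gamma_\theta(A_s)\,ds=\zeta.
	\]

	Let $s<s_0:=e^{-D/c_0}$. By (a) and Markov's inequality, $\nu(A_s)\ge1-c_0$. In particular $\gamma_\theta(A_s)\ge\zeta\nu(A_s)\ge\zeta/2$. Moreover, $A_s$ contains the ball of radius $c_0$ about $m$. Otherwise it would lie in a half-space $\{v\cdot(z-m)\le c_0\}$ with $|v|=1$, whose $\nu$-measure is less than $1-c_0$ by (\ref{Spread}). Consequently, for $t>0$, the dilate $m+(1+t)(A_s-m)=A_s+t(A_s-m)$ contains the $c_0t$-neighborhood of $A_s$. Then (\ref{Iso}) gives $J(s)\ge\frac14c_0\zeta\,(1-\gamma_\theta(A_s))$. Integrating over $s<s_0$,
	\[
		\zeta D\ge\tfrac14c_0\zeta\,(s_0-\zeta).
	\]
	Since $s_0\ge1-D/c_0$, we get $1-\zeta\le5D/c_0\le1/2$, and so $\log(1/\zeta)\le10D/c_0$.

	To finish, note that $\frac12|m-\theta|^2\le\KL(\nu\|\gamma_\theta)\le\log(1/\zeta)$. By (\ref{Tilt}),
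	\[
		\log\frac{u(m)}\beta=\frac{|\theta|^2}2+\theta\cdot(m-\theta)+\log\frac1\zeta\le|\theta|^2+2\log\frac1\zeta.\qedhere
	\]
\end{proof}

We can now compare $K$ with the cylinder $L$.

\begin{teo}\label{Main}
	Let $K\subset\R^p$ be a closed convex set with $\beta=\gamma(K)>0$, and let $W$ be a subspace with variance deficit $D$. Then
	\begin{equation}\label{OneSided}
		\gamma(K\setminus L)\le40\,(\beta D)^{1/3}.
	\end{equation}
	There is an absolute constant $c>0$ such that, if $D\le c\beta^2$, then
	\begin{equation}\label{TwoSided}
		\gamma(K\sd L)\le81\,(\beta D)^{1/3}.
	\end{equation}
	Without any condition on $D$, there is a convex cylinder $L'$ along $W$, symmetric if $K$ is, with $\gamma(K\sd L')\le C(\beta D)^{1/3}$.
\end{teo}

\begin{proof}
	Put $\kappa:=(D/\beta^2)^{1/3}$, so that $(\beta D)^{1/3}=\beta\kappa$. Let $z$ satisfy $u(z)>0$. By convexity, $\frac12K_z+\frac12K_m\subset K_{(z+m)/2}$. Since $\theta$ is a supergradient at $m$,
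	\[
		\delta(K_z,K_m)\le h\left(\frac{z+m}2\right)-\frac{h(z)+h(m)}2\le\frac{\psi(z)}2.
	\]
	Proposition \ref{TwoSets} and the bound $u(m)\ge\beta$ give $\gamma(K_z\setminus K_m)/u(z)\le40(\psi(z)/\beta^2)^{1/3}$. (If $W^\perp=\{0\}$, the left side is zero.) Averaging, and using Jensen's inequality and Lemma \ref{Sections}(a),
	\begin{equation}\label{Average}
		\frac{\gamma(K\setminus L)}\beta=\E\,\frac{\gamma(K_Z\setminus K_m)}{u(Z)}\le40\kappa.
	\end{equation}
	This is (\ref{OneSided}).

	Assume now that $\kappa$ is below a sufficiently small absolute constant. Since $D\le\kappa^3$, both (\ref{Spread}) and Lemma \ref{Sections}(b) apply. We need to bound $\theta$. The function $\chi(r):=(1-e^{-r})_+$ is nondecreasing and $1$-Lipschitz, so
	\[
		\frac{\gamma(K_z\setminus K_m)}{u(z)}\ge\left(1-\frac{u(m)}{u(z)}\right)_+=\chi\big(\theta\cdot(z-m)-\psi(z)\big)\ge\chi\big(\theta\cdot(z-m)\big)-\psi(z).
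	\]
	Taking expectations, and using (\ref{Spread}), (\ref{Average}) and Lemma \ref{Sections}(a),
	\[
		c_0\,\chi(c_0|\theta|)\le\E\chi\big(\theta\cdot(Z-m)\big)\le40\kappa+D\le41\kappa.
	\]
	As $\chi(r)\ge\frac12\min(r,1)$ and $\kappa$ is small, it follows that $|\theta|\le82\kappa/c_0^2$. Lemma \ref{Sections}(b) then gives $\gamma(L)=u(m)\le\beta(1+C\kappa^2)$. Therefore
	\begin{equation}\label{Split}
		\gamma(K\sd L)=2\gamma(K\setminus L)+\gamma(L)-\beta
	\end{equation}
	is at most $80\beta\kappa+C\beta\kappa^2\le81\beta\kappa$, which proves (\ref{TwoSided}).

	For the last assertion, take $L'=L$ if $D\le c\beta^2$. Otherwise $\beta\le c^{-1/3}(\beta D)^{1/3}$, and any null cylinder will do: take $L'=W$ if $W\ne\R^p$, and $L'=\emptyset$ if $W=\R^p$.
\end{proof}

The conjecture is the case of a symmetric set and a line.

\begin{teo}\label{ConjTheorem}
	Let $K\subset\R^p$ be symmetric and convex, and let $v$ be a unit vector with $\Inf_v[K]\le\varepsilon$. Then there is a symmetric convex set $L'$, depending only on the projection orthogonal to $v$, such that
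	\[
		\gamma(K\sd L')\le C\varepsilon^{1/3}.
	\]
	Conversely, for every $\varepsilon\in(0,1]$ there are such $K$ and $v$ in $\R^2$ for which every measurable cylinder along $\R v$ differs from $K$ on a set of measure at least $\varepsilon^{1/3}/140$.
\end{teo}

\begin{proof}
	If $\gamma(K)=0$, take a null cylinder. Otherwise apply Theorem \ref{Main} to the closure of $K$ with $W=\R v$; by Remark \ref{InfluenceRemark}, $\beta D\le\sqrt2\,\varepsilon$. The converse is the first example of Section \ref{Examples}.
\end{proof}

The sets that force the exponent $1/3$ have small measure. For symmetric sets of measure above one half, Ehrhard's inequality gives a better exponent. We use it in the form $\Phi^{-1}(\gamma(\frac12A+\frac12B))\ge\frac12\Phi^{-1}(\gamma(A))+\frac12\Phi^{-1}(\gamma(B))$, for convex sets $A$ and $B$ of positive measure.

\begin{prop}\label{Large}
	If $K$ is symmetric and $\beta>1/2$, then $\gamma(K\sd L)\le C\big(D+\sqrt{D/\Phi^{-1}(\beta)}\big)$.
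\end{prop}

\begin{proof}
	We may assume that $D\le c_0/10$. The function $u$ is even and log-concave, so $m=0$, the maximum of $u$ is $b:=u(0)$, and we can take $\theta=0$. Lemma \ref{Sections} gives $0\le b-\beta\le CD$. If $b=1$, this already proves the claim. So let $G:=\Phi^{-1}(b)<\infty$, and note that $G\ge\Phi^{-1}(\beta)>0$.

	Fix $z$, put $x:=\gamma(K_z\setminus K_0)$, and define $r\in[0,\infty]$ by $b+x=\Phi(G+r)$. The set $K_z\cap K_0$ has measure $u(z)-x$, and the convex hull of $K_z\cup K_0$ has measure at least $b+x$. The Minkowski average of these two sets lies in $K_{z/2}$, whose measure is at most $b$. Hence $u(z)-x\le\Phi(G-r)$: this is trivial if the left side is zero, and otherwise it is Ehrhard's inequality. Since $\phi(G-s)=e^{2Gs}\phi(G+s)$,
	\[
		b-u(z)\ge2\Phi(G)-\Phi(G+r)-\Phi(G-r)\ge2G\int_0^rs\,\phi(G+s)\,ds.
	\]
	On the other hand, $\phi\le1/2$ gives
	\[
		x^2=2\int_0^r\phi(G+s)\big(\Phi(G+s)-\Phi(G)\big)\,ds\le\int_0^rs\,\phi(G+s)\,ds.
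	\]
	Thus $x^2\le(b-u(z))/(2G)$. Integrating over $z$ with respect to $\gamma$ yields $\gamma(K\setminus L)^2\le(b-\beta)/(2G)$, and the identity (\ref{Split}) completes the proof.
\end{proof}

Theorem \ref{Main} holds for every subspace, including one estimated from data. It therefore gives a guarantee for Algorithm \ref{AlgoPCA} that needs no gap between eigenvalues and no bound on the number of faces or the surface area of $K$.

\begin{teo}\label{Data}
	Let $K\subset\R^p$ be convex with $\beta=\gamma(K)>0$. Let $t\ge1$ and $n\ge p+t$, and run Algorithm \ref{AlgoPCA}. With probability at least $1-4e^{-t}$, there is a convex cylinder $L'$ along $\hat W$ such that
	\[
		\gamma(K\sd L')\le C\beta^{1/3}\left(D_k+k\sqrt{\frac{p+t}n}\right)^{1/3}.
	\]
	In particular, if $K$ depends on at most $k$ directions and $\varepsilon\in(0,1)$, then $n\ge Ck^2(p+t)/\varepsilon^6$ positive examples suffice for an error of at most $\varepsilon$.
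\end{teo}

\begin{proof}
	The second derivative of the log-Laplace transform of a one-dimensional projection of a positive example is a variance under a shifted Gaussian conditioned on $K$. It is thus at most one, and the centered positive examples are sub-Gaussian with parameter one. The standard bounds for the empirical mean and second moments of sub-Gaussian vectors \citep[Chapter 4]{Vershynin2018} give, with probability at least $1-4e^{-t}$,
	\[
		\varrho:=\|\hat\Sigma-\Sigma\|_{\mathrm{op}}\le C\sqrt{(p+t)/n}.
	\]
	Let $\Pi$ and $\hat\Pi$ project on the $k$ components of smallest variance of $\Sigma$ and $\hat\Sigma$, respectively. Then
	\[
		\tr(\hat\Pi\Sigma)\le\tr(\hat\Pi\hat\Sigma)+k\varrho\le\tr(\Pi\hat\Sigma)+k\varrho\le\tr(\Pi\Sigma)+2k\varrho.
	\]
	Hence $D(\hat W)=D_k+\tr(\hat\Pi\Sigma)-\tr(\Pi\Sigma)\le D_k+2k\varrho$, and Theorem \ref{Main} applies. If $K$ depends on at most $k$ directions, then $D_k=0$.
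\end{proof}

\section{Examples}\label{Examples}

The exponents above are already attained in one and two dimensions. For $0<\alpha\le r\le1$, consider the tilted slab
\[
	K:=\{(y,z)\in\R^2:|y-\alpha z|\le r\},
\]
and let $v$ be the direction of the $z$ axis. Conditioning on $K$ changes the variance only along the normal $(1,-\alpha)/\sqrt{1+\alpha^2}$. Thus $D(\R v)\le\alpha^2$, and clearly $\beta\le r$.

For $y\in[r,r+\alpha]$, the set of $z$ with $(y,z)\in K$ contains $[1,2]$ and is contained in $[0,\infty)$. Its measure lies between $\Phi(2)-\Phi(1)$ and $1/2$. So any rule that sees only $y$ errs there with conditional probability at least $\Phi(2)-\Phi(1)$. Every measurable cylinder $L'$ along $\R v$ therefore satisfies
\begin{equation}\label{Lower}
	\gamma(K\sd L')\ge\alpha\,\phi(2)\big(\Phi(2)-\Phi(1)\big)\ge\alpha/140.
\end{equation}

We obtain the following conclusions.

\begin{enumerate}
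	\item Take $r=\alpha=\varepsilon^{1/3}$. Then $\Inf_v[K]\le\beta D\le\varepsilon$, and (\ref{Lower}) proves the converse in Theorem \ref{ConjTheorem}. The exponent $1/3$ in the last assertion of Theorem \ref{Main} is optimal for the same reason.
	\item Take $r=1$ and $\alpha\le1/2$. Then $\beta>0.6$, and (\ref{Lower}) is at least $\sqrt D/140$. So the square root in Proposition \ref{Large} is optimal.
	\item On the line, take $A=[0,\alpha]$ and $B=[-\alpha,0]$. Then $\gamma(\frac12A+\frac12B)-\gamma(A)\le\alpha(\phi(0)-\phi(\alpha))\le\alpha^3/5$, whereas $\gamma(A\sd B)\ge2\phi(1)\alpha$. So the exponent in (\ref{EhrhardStability}) is optimal too.
\end{enumerate}

\section{Discussion}

For convex concepts under a Gaussian law, the spectrum of the positive examples is enough to certify that a reduction of dimension is safe. If the discarded components have lost a total variance $D$, then some convex rule on the remaining components has error at most $C(\beta D)^{1/3}$. This gives the reduction of \citet{Vempala2010} a guarantee that does not depend on the ambient dimension or on the complexity of the concept. It also settles the conjecture of \citet{DNS}, with the optimal modulus $\tau(\varepsilon)\asymp\varepsilon^{1/3}$.

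One refinement remains open. The slabs of Section \ref{Examples} suggest that the bound $C\sqrt D$ may hold for all values of $\beta$. We have proved it only for symmetric sets with $\beta$ bounded away from and above $1/2$. In our argument for general $\beta$, the cube root enters when the drift is stopped in Lemma \ref{Escape}. It would also be interesting to know whether the variance of the positive examples certifies irrelevance for predictors that are not Gaussian, since our proof relies on Brownian motion.

\begin{thebibliography}{99}

\bibitem[Borell(1974)]{Borell1974}
Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12, 239--252.

\bibitem[Borell(1975)]{Borell1975}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30, 207--216.

\bibitem[Borell(2000)]{Borell2000}
Borell, C. (2000). Diffusion equations and geometric inequalities. \emph{Potential Analysis}, 12, 49--71.

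\bibitem[B\"or\"oczky and De(2021)]{BoroczkyDe2021}
B\"or\"oczky, K. J. and De, A. (2021). Stability of the Pr\'ekopa--Leindler inequality for log-concave functions. \emph{Advances in Mathematics}, 386, 107810.

\bibitem[Bou\'e and Dupuis(1998)]{BoueDupuis1998}
Bou\'e, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. \emph{Annals of Probability}, 26, 1641--1659.

\bibitem[Brascamp and Lieb(1976)]{BrascampLieb1976}
Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 366--389.

\bibitem[Courtade and Fathi(2020)]{CourtadeFathi2020}
Courtade, T. A. and Fathi, M. (2020). Stability of the Bakry--\'Emery theorem on $\R^n$. \emph{Journal of Functional Analysis}, 279, 108523.

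\bibitem[De et~al.(2024)]{DNOS}
De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R. A. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

\bibitem[De et~al.(2026)]{DNS}
De, A., Nadimpalli, S. and Servedio, R. A. (2026). Convex influences. arXiv:2109.03107, version published 23 December 2026. Preliminary version in \emph{ITCS 2022}.

\bibitem[De~Philippis and Figalli(2017)]{DePhilippisFigalli2017}
De Philippis, G. and Figalli, A. (2017). Rigidity and stability of Caffarelli's log-concave perturbation theorem. \emph{Nonlinear Analysis}, 154, 59--70.

\bibitem[Ehrhard(1983)]{Ehrhard1983}
Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53, 281--301.

\bibitem[Eldan and Mikulincer(2020)]{EldanMikulincer2020}
Eldan, R. and Mikulincer, D. (2020). Stability of the Shannon--Stam inequality via the F\"ollmer process. \emph{Probability Theory and Related Fields}, 177, 891--922.

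\bibitem[Figalli et~al.(2025)]{FHT2025}
Figalli, A., van Hintum, P. and Tiba, M. (2025). Sharp quantitative stability for the Pr\'ekopa--Leindler and Borell--Brascamp--Lieb inequalities. Preprint.

\bibitem[F\"ollmer(1985)]{Follmer1985}
F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69, 156--163. Springer.

\bibitem[Huang et~al.(2021)]{HuangXiZhao2021}
Huang, Y., Xi, D. and Zhao, Y. (2021). The Minkowski problem in Gaussian probability space. \emph{Advances in Mathematics}, 385, 107769.

\bibitem[Lehec(2013)]{Lehec2013}
Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 885--899.

\bibitem[Nadimpalli(2026)]{Nadimpalli2026}
Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.

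\bibitem[Nazarov(2003)]{Nazarov2003}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807, 169--187. Springer.

\bibitem[Pr\'ekopa(1973)]{Prekopa1973}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34, 335--343.

\bibitem[Vempala(2010)]{Vempala2010}
Vempala, S. S. (2010). Learning convex concepts from Gaussian distributions with PCA. In \emph{Proceedings of the 51st IEEE Symposium on Foundations of Computer Science}, 124--130.

\bibitem[Vershynin(2018)]{Vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
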